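# MANY-BODY EXPANSIONS AND THE DETECTION OF SELECTION FROM ONE ANCESTRAL LINE OF A GENEALOGICAL PARTICLE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a genetic type particle model, exactly one individual of each generation has descendants forever. These individuals form the trunk of the genealogical tree. We ask what the types along the trunk reveal about selection when the mutation kernel is unknown. We consider the simple genetic model on a finite type space, with a fixed positive potential and a fixed positive mutation matrix, as the population size $N$ tends to infinity.

We expand the log-probability of a trunk segment of any length in powers of $1/N$. The coefficient of $N^{-j}$ couples at most $j$ generations. It follows that a segment of length $o(N^4)$ is compatible with every potential, including a constant one. For a nonconstant potential and an invertible mutation matrix, selection becomes detectable at length $N^4$, and we compute the exact total variation profile. For generic models with at least three types, a length much larger than $N^4$ determines the potential, the mutation matrix and the population size. With two types and an invertible mutation matrix, deciding which type is the fitter takes $N^6$ generations.

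**Key words.** Genealogical tree models, Feynman-Kac measures, ancestral lines, asymptotic expansions, Gibbs measures, identifiability.

## 1. Introduction

A genetic particle model is specified by a potential $G$, which drives selection, and a Markov kernel $M$, which drives mutation. As the population size $N$ grows, an ancestral line becomes a Markov chain whose law is a Feynman-Kac path measure. This limit does not separate the two mechanisms. The same chain is obtained from every potential, provided that the mutation kernel is adjusted accordingly. Whatever a long ancestral line knows about selection must therefore lie in its finite population corrections.

Del Moral, Doucet and Peters [5] computed the correction of order $1/N$, by a method that applies to genealogical trees. Expansions to all orders at a fixed horizon were obtained in [7]. The analysis of frozen trajectories, which originates in [2], led to further expansions and to bias bounds of order $n/N$ at horizon $n$; see [4, 6, 11]. Those bounds are informative when $n$ is at most of order $N$. In population genetics, the Markov description of ancestral types in branching populations is developed in [9], and the common ancestor process of finite or diffusion scaled populations is studied in [3, 8, 16]. Fitness is inferred from entire lineage trees in [13].

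In this article we ask how long a single line must be before it reveals selection. We have not found this question in the literature. The first order correction of [5] turns out to be of no help, because a small change of the mutation kernel reproduces it. The first usable signal is a memory effect of order $N^{-2}$ per generation, which becomes visible after $N^4$ generations. With two types, this effect is unchanged when the direction of selection is reversed, and one has to go to order $N^{-3}$.

To reach these horizons we expand the logarithm of the law of the line, with a remainder that is linear in the horizon at every order. The proof combines a frozen trajectory formula of the kind used in [2, 11] with correctors, in the spirit of the weak error expansions of Talay and Tubaro [15].

The article is organized as follows. Subsections 1.1 and 1.2 describe the models and state the results, and Subsection 1.3 discusses two applications. Section 2 collects preliminary results on marked lines and on perturbations of Markov measures. Section 3 proves the expansion. Section 4 derives the detection and estimation thresholds.

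### 1.1. Description of the models

Let $E$ be a finite set of at least two types. A *model* is a pair $\theta=(G,M)$, where $G$ is a positive function on $E$ and $M$ is a Markov matrix with positive entries. It is *neutral* when $G$ is constant. The scale of $G$ plays no role, and we fix it so that the matrix $Q(x,y)=G(x)M(x,y)$ has spectral radius one. Its Perron vectors are normalized by
$$Qh=h,\qquad \eta Q=\eta,\qquad \eta(1)=\eta(h)=1 .$$
We set
$$P(x,y)=\frac{Q(x,y)h(y)}{h(x)},\qquad \pi=h\,\eta,\qquad e_k=h-Q^k1=Q^k(h-1).$$
The matrix $P$ is Markov, with invariant law $\pi$. We denote by $\mathbb Q$ the law of the corresponding stationary chain. The functions $e_k$ satisfy $\eta(e_k)=0$ and decay geometrically.

Models are in one-to-one correspondence with pairs $(P,h)$ such that $h>0$ and $\pi(1/h)=1$. The relation $Q1=G$ reads $P(1/h)=G/h$. Hence, for every positive Markov matrix $P$ and every positive function $G'$, there is exactly one model with matrix $P$ and with potential proportional to $G'$. For this model $1/h$ is a Perron vector of the matrix $P(x,y)/G'(x)$, and it depends smoothly on $P$.

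The simple genetic model is the following chain $\xi_t=(\xi_t^i)_{1\le i\le N}$. Each individual of generation $t+1$ independently chooses a parent $j$ with probability proportional to $G(\xi_t^j)$, and then draws its type from $M(\xi_t^j,\cdot)$. We write $\eta_t^N$ for the empirical measure of $\xi_t$, and
$$\Phi(\mu)=\mu Q/\mu(G)$$
for the mean field evolution. We run the particle model in its stationary regime.

Almost surely, exactly one individual of generation $t$ has descendants in all later generations (Lemma 2.1). Let $X_t$ be its type. We call the stationary process $(X_t)$ the *trunk*, and we denote its law by $\mathbb T_N^\theta$, or simply $\mathbb T_N$. In a neutral model the genealogy is independent of the mutations, so the trunk is the stationary Markov chain with matrix $M$.

For a measure $\nu$ on $E^{\mathbb N}$, we write $\nu[x_{0:n}]$ for the probability of the word $(x_0,\dots,x_n)$. We write $\|\nu-\nu'\|_n$ for the total variation distance, with values in $[0,1]$, between the laws of the first $n+1$ letters. This distance is nondecreasing in $n$.

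Let $\tau$ be the shift on $E^{\mathbb N}$, and set $S_nf=\sum_{0\le t<n}f\circ\tau^t$. Given $\vartheta\in(0,1)$, let $\mathcal H$ be the space of functions $f$ on $E^{\mathbb N}$ with finite norm
$$\|f\|=\sup|f|+\sup_{m\ge0}\ \vartheta^{-m}\sup\{|f(x)-f(x')| : x_t=x'_t\text{ for }t<m\}.$$
A function has *degree at most $j$* if it is a uniform limit of finite sums of functions, each of which depends on at most $j$ coordinates.

### 1.2. Statement of main results

**THEOREM 1.1.** *Let $\mathcal K$ be a compact set of models. There are $\vartheta<1$ and, for each $\theta\in\mathcal K$, functions $\phi_j\in\mathcal H$ of degree at most $j$ with the following property. For every $J\ge1$ there are constants $C,N_0$ such that $\|\phi_j\|\le C$ for $j\le J$, and*
$$\left|\log\frac{\mathbb T_N[x_{0:n}]}{\mathbb Q[x_{0:n}]}-\sum_{j=1}^J N^{-j}\,S_n\phi_j(x)\right|\le C\left(\frac1N+\frac n{N^{J+1}}\right)\tag{1.1}$$
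*for all $\theta\in\mathcal K$, $N\ge N_0$, $n\ge0$ and $x\in E^{\mathbb N}$. One can take*
$$\phi_1(x)=\pi(h)-h(x_0),\qquad \phi_2(x)=a(x_0)+\sum_{k\ge1}e_k(x_0)\,h(x_k),\tag{1.2}$$
*where $a$ is a function on $E$ that depends continuously on $\theta$. Up to a function of degree at most two,*
$$\phi_3(x)=-\sum_{k,l\ge1}\big[e_k(x_0)\,e_l(x_k)+e_{k+l}(x_0)\,h(x_k)\big]\,h(x_{k+l}).\tag{1.3}$$

The function $\phi_1$ is the stationary form, on path space, of the one-particle bias term of [5]. It tilts a Markov chain into another Markov chain. Memory first appears through the terms $k\ge2$ of $\phi_2$. To measure it, let $(Y_t)_{t\in\mathbb Z}$ be the stationary chain with matrix $P$, and set
$$D=\sum_{i\ge2}\sum_{j\ge0}e_{i+j}(Y_{-i})\big[P^jh(Y_0)-P^{j+1}h(Y_{-1})\big],\qquad 
\sigma^2=\mathbb E\,\mathrm{Var}(D\mid Y_{-1},Y_0).$$
Let $\mathcal M$ be the set of laws of stationary Markov chains on $E$. It contains the trunks of all neutral models.

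**THEOREM 1.2.** *Fix a model. If $N\to\infty$ and $n/N^4\to t\in[0,\infty)$, then*
$$\inf_{\nu\in\mathcal M}\|\mathbb T_N-\nu\|_n\longrightarrow \operatorname{erf}\big(\sigma\sqrt{t/8}\big).\tag{1.4}$$
*If $\sigma>0$ and $n/N^4\to\infty$, the limit is one. We have $\sigma>0$ if and only if $e_2\ne0$. This holds whenever $G$ is nonconstant and $M$ is invertible.*

We turn to estimation. Suppose that $P$ has $|E|$ distinct nonzero eigenvalues. Write $1/h=1+\sum_iv_i$, where $v_i$ lies in the complex eigenspace of the eigenvalue $\rho_i\neq1$. We call the model *regular* if, in addition, the functions $1,v_i,hv_i$ are linearly independent for some $i$.

**THEOREM 1.3.**

*(i) Fix a model $\theta$ and any positive function $G'$, and let $N'\ge N$. There are Markov matrices $M'_N$ with entries bounded away from zero such that*
$$\big\|\mathbb T_N^\theta-\mathbb T_{N'}^{(G',M'_N)}\big\|_n\to0\qquad\text{whenever } N\to\infty,\ n/N^4\to0 .$$

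*(ii) If $|E|\ge3$, regular models form an open dense set. For every compact set $\mathcal K$ of regular models, there are estimators $(\hat\theta,\hat N)$, depending only on $\mathcal K$ and on $X_0,\dots,X_n$, such that $\hat\theta\to\theta$ and $\hat N/N\to1$ in probability, uniformly over $\theta\in\mathcal K$, when $N\to\infty$ and $n/N^4\to\infty$.*

No model with two types is regular, and this case behaves differently. For $E=\{0,1\}$ we set
$$\delta=h(1)-h(0),\qquad \rho=1-P(0,1)-P(1,0).$$
Given $P$, the equation $\pi(1/h)=1$ has exactly one positive solution for each real $\delta$. So $(P,\delta)$ parametrizes the models. The functions with zero $\eta$-mean form an eigenspace of $Q$ with eigenvalue $\rho$, whence
$$e_k=\rho^k(h-1),\qquad G(1)-G(0)=(1-\rho)\,\delta .$$
Thus type $1$ is the fitter exactly when $\delta>0$. Also, $\rho\ne0$ exactly when $M$ is invertible. Let $\#A$ be the number of occurrences of a word $A$ in $(X_0,\dots,X_n)$.

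**THEOREM 1.4.** *Let $E=\{0,1\}$ and $N\to\infty$.*

*(i) For every model $\theta=(P,\delta)$, there are models $\theta_N=(P_N,-\delta)$ with $P_N\to P$ such that $\|\mathbb T_N^\theta-\mathbb T_N^{\theta_N}\|_n\to0$ whenever $n/N^6\to0$.*

*(ii) Declare type $1$ to be the fitter if*
$$\#00000\cdot\#01100\cdot\#01010\cdot\#00110\ >\ \#01000\cdot\#00100\cdot\#00010\cdot\#01110,\tag{1.5}$$
*and type $0$ otherwise. If $n/N^6\to\infty$, this rule is correct with probability tending to one, uniformly over compact sets of models with $\rho\,\delta\ne0$.*

These results concern multinomial selection, which is the McKean interpretation $\epsilon_n=0$ of [5]. We make no claim about other interpretations, or about the diffusion scaling in which selection and mutation weaken as $N$ grows.

### 1.3. Some model application areas

**1.3.1. Inference along a line of descent.** When $M$ is known, selection is easy to read off, since $G(x)=P(x,x)/M(x,x)$. A sample from the whole population is also enough, since it gives $\eta$ and hence $h=\pi/\eta$. Theorems 1.2 to 1.4 describe what remains when only the line of common ancestors is recorded. A classical test of the Markov property, as in [1], then becomes a test for selection. No test can succeed before time $N^4$, and Proposition 4.1 shows that frequencies of five-letter words suffice afterwards, provided that $\sigma>0$.

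**1.3.2. Particle simulation of path measures.** Models with the same matrix $P$ are different importance sampling schemes for the same chain. By Lemma 2.1, with high probability, a simulated ancestral line agrees with the trunk except in its last $O(N\log N)$ generations. Theorem 1.2 says that, for $o(N^4)$ generations, the entire bias of the trunk amounts to a small change of the transition matrix. When $e_2\neq0$, no stationary Markov chain describes it over much longer horizons.

## 2. Preliminary results

From now on $z=1/N$. Implied constants do not depend on $N$, on $n$ or on the sequence $x$, and they are uniform over compact sets of models.

### 2.1. Coalescence and marked lines

The first lemma is an elementary version of the coalescence bounds of [12].

**LEMMA 2.1.** *Let $c=\min Q/\max Q$. From any configuration at time $0$, the probability that generation $m$ has more than one ancestor at time $0$ is at most $N(1-c/N)^m$.*

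**Proof:** Given all the types, the parents are independent. Individual $i$ at time $t$ has parent $j$ with probability proportional to $Q(\xi_{t-1}^j,\xi_t^i)$, and this probability is at least $c/N$. Two distinct lines therefore merge at each backward step with probability at least $c/N$. We compare every line with the first one and take a union bound. ■

For a probability vector $p$ and a type $y$, let
$$\hat p_y=\frac1N\Big(\delta_y+\sum_{i=2}^N\delta_{\zeta_i}\Big),$$
where the $\zeta_i$ are independent with law $p$. We define positive operators on functions of a probability vector by
$$T_yF(\mu)=\frac1{\mu(G)}\,\mathbb E\,F(\hat p_y),\qquad p=\Phi(\mu).$$

**LEMMA 2.2.** *Mark an individual of type $x_0$ in a population with empirical measure $\mu$ at time $0$. Let $L$ be the number of its descendants at time $n$ whose line carries the word $x_{0:n}$. Then*
$$\mathbb E\big[L\,F(\eta_n^N)\big]=\Big(\prod_{t=1}^nQ(x_{t-1},x_t)\Big)\;T_{x_1}\cdots T_{x_n}F(\mu).\tag{2.1}$$

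**Proof:** Each of the $N$ individuals at time $1$ is a child of type $x_1$ of the marked one with probability $Q(x_0,x_1)/(N\mu(G))$. Given this event, the other $N-1$ types are independent with law $\Phi(\mu)$. This proves the case $n=1$. The general case follows from the Markov property. ■

### 2.2. Perturbations of a Markov measure

We recall some standard facts on Gibbs measures; see [14, Chapters 2 to 4]. Let $\hat P$ be the time reversal of $P$. For $f\in\mathcal H$, consider the transfer operator
$$\mathcal L_fg(x)=\sum_y\hat P(x_0,y)\,e^{f(yx)}g(yx).$$
The operator $\mathcal L_0$ has a spectral gap on $\mathcal H$. For small $\|f\|$, the leading eigenvalue $e^{\Lambda(f)}$ of $\mathcal L_f$ and its eigenfunction $k_f=1+O(\|f\|)$ are analytic in $f$. Let $\nu_f$ be the stationary Gibbs measure of $\log \hat P+f$, so that $\nu_0=\mathbb Q$. We use its two-sided extension when needed. It has the following properties.

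**(G1)** For all $n$ and $x$,
$$\nu_f[x_{0:n}]=\mathbb Q[x_{0:n}]\exp\{S_nf(x)-n\Lambda(f)+O(\|f\|)\}.$$

**(G2)** The derivatives of $\Lambda$ are
$$D\Lambda(f)(g)=\nu_f(g),\qquad D^2\Lambda(f)(g,g')=\sum_{t\in\mathbb Z}\mathrm{Cov}_{\nu_f}(g,g'\circ\tau^t).$$

**(G3)** The measure $\nu_f$ is unchanged when a constant or a coboundary $\beta\circ\tau-\beta$, with $\beta\in\mathcal H$, is added to $f$. If $f=w(x_0,x_1)$, then $\nu_f$ is a stationary Markov chain. Its matrix $K_w$ is the Doob transform of $P(x,y)e^{w(x,y)}$ by its right Perron vector.

To see the form of the error in (G1), put $\bar f=f-\Lambda(f)+\log k_f-\log k_f\circ\tau$. The measure $\nu_f$ is invariant under $\mathcal L_{\bar f}$, so that
$$\nu_f[x_{0:n}]=\prod_{t<n}\hat P(x_{t+1},x_t)\int_{\{y_0=x_n\}}e^{S_n\bar f(x_{0:n-1}y)}\,\nu_f(dy).$$
The exponent equals $S_nf(x)-n\Lambda(f)+O(\|f\|)$, and $\nu_f\{y_0=x_n\}=\pi(x_n)e^{O(\|f\|)}$.

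We write $v(g)=D^2\Lambda(0)(g,g)$ for the asymptotic variance of $g$ under $\mathbb Q$.

**LEMMA 2.3.** *Suppose that, along a sequence, $f\to0$, $f'\to0$ and $\sqrt n\,(f'-f)\to g$ in $\mathcal H$. Then*
$$\|\nu_f-\nu_{f'}\|_n\to\operatorname{erf}\big(\sqrt{v(g)/8}\big).$$

**Proof:** Let $\ell$ be the logarithm of $\nu_{f'}[x_{0:n}]/\nu_f[x_{0:n}]$. For fixed real $s$, apply (G1) to $f$, $f'$ and $f+s(f'-f)$. This gives
$$\log\nu_f(e^{s\ell})=n\big[\Lambda(f+s(f'-f))-(1-s)\Lambda(f)-s\Lambda(f')\big]+o(1).$$
By Taylor's formula, the right side tends to $s(s-1)v(g)/2$. Hence $\ell$ converges in law under $\nu_f$ to a Gaussian variable with mean $-v(g)/2$ and variance $v(g)$. The distance equals $\nu_f\big((1-e^\ell)_+\big)$, and the result follows. ■

## 3. Many-body expansions

The operators $T_y$ are positive. An approximate eigenfunction relation that holds uniformly can therefore be iterated, with errors that add up in the logarithm. We construct such a relation to every order in $z$.

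### 3.1. Expansion over one generation

Smooth functions on the simplex are understood to be smooth up to its boundary. We set $\partial_y\psi(p)=D\psi(p)(\delta_y-p)$.

**LEMMA 3.1.** *For every $J\geq1$ and every smooth function $\psi$,*
$$\log\mathbb E\,e^{\psi(\hat p_y)}=\psi(p)+\sum_{i=1}^Jz^i\,\mathcal N_{i,y}(\psi)(p)+O(z^{J+1}),\tag{3.1}$$
*uniformly in $p$ and over bounded subsets of $C^{2J+2}$. Each $\mathcal N_{i,y}(\psi)$ is a polynomial in $p$ and in the derivatives of $\psi$. Moreover*
$$\mathcal N_{1,y}(\psi)=\partial_y\psi+\mathcal B(\psi),\qquad 
\mathcal B(\psi)(p)=\tfrac12e^{-\psi(p)}\sum_{b\in E}p(b)\,D^2e^{\psi}(p)(\delta_b-p,\delta_b-p),$$
*and $\mathcal B$ does not depend on $y$.*

**Proof:** The vector $\hat p_y-p$ has mean $z(\delta_y-p)$. Its cumulant of order $r\ge2$ is $z^{r-1}-z^r$ times the corresponding cumulant of $\delta_{\zeta_2}$. Its moments of order $r$ are therefore polynomials in $(z,p)$ divisible by $z^{\lceil r/2\rceil}$.

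Expand $e^{\psi(\hat p_y)-\psi(p)}$ by Taylor's formula up to order $2J+1$. The remainder has expectation $O(z^{J+1})$. Collecting powers of $z$ and taking the logarithm gives (3.1). Only the mean and the covariance contribute to the coefficient of $z$. ■

### 3.2. Construction of the correctors

Choose $0<\vartheta_0<\vartheta<1$ such that $\vartheta_0$ bounds the Dobrushin coefficient of $P$ over $\mathcal K$. Then $Q^k(x,y)=h(x)\eta(y)+O(\vartheta_0^k)$. We have
$$\Phi^k(\mu)-\eta=\frac{\mu Q^k-\mu(Q^k1)\,\eta}{\mu(Q^k1)} .$$
The numerator is linear in $\mu$, with coefficients $O(\vartheta_0^k)$. The denominator is linear, with coefficients bounded above and below. Consequently, for every $r$,
$$\|\Phi^k-\eta\|_{C^r}\le C_r\,\vartheta_0^k.\tag{3.2}$$

Let $\mathcal C$ be the algebra of functions $F(x;\mu)$ that are smooth in $\mu$, and such that $F$ and each of its $\mu$-derivatives are bounded in $\mathcal H$ uniformly in $\mu$. Degrees refer to the variable $x$. They add under products, and they do not increase under shifts or differentiation in $\mu$.

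The starting point is $\psi_0(\mu)=-\log\mu(h)$. Since $Qh=h$, it satisfies
$$\psi_0(\mu)=\psi_0(\Phi(\mu))-\log\mu(G).\tag{3.3}$$

**PROPOSITION 3.2.** *There are functions $\psi_j\in\mathcal C$ and $\phi_j\in\mathcal H$, $j\geq1$, of degree at most $j$, with the following property. For every $J$, the sums $\psi=\sum_{j=0}^Jz^j\psi_j$ and $f=\sum_{j=1}^Jz^j\phi_j$ satisfy*
$$\log\big(T_{x_0}e^{\psi(\tau x;\,\cdot)}\big)(\mu)=\psi(x;\mu)+f(x)+O(z^{J+1}),\tag{3.4}$$
*uniformly in $(x,\mu)$. The function $\phi_1$ is given by (1.2). Up to functions of lower degree, $\phi_2$ and $\phi_3$ are given by the series in (1.2) and (1.3).*

**Proof:** Suppose that $\psi_0,\dots,\psi_{j-1}$ have been constructed. Let $R_j(x;p)$ be the coefficient of $z^j$ in
$$\sum_{i\ge1}z^i\,\mathcal N_{i,x_0}\Big(\sum_{l<j}z^l\psi_l(\tau x;\cdot)\Big)(p).$$
It belongs to $\mathcal C$. A term coming from $\mathcal N_{i,x_0}$ is a function of $(x_0,p)$ multiplied by derivatives of functions $\psi_l$ whose indices add up to $j-i$. Its degree is at most $1+j-i$. A term coming from $\mathcal B$ has no factor depending on $x_0$, so its degree is at most $j-1$. Hence $R_j$ has degree at most $j$, and
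$$R_j(x;p)\equiv\partial_{x_0}\psi_{j-1}(\tau x;p),\tag{3.5}$$
where $\equiv$ denotes equality up to a function of degree at most $j-1$.

We now define
$$\phi_j(x)=R_j(x;\eta),\qquad 
\psi_j(x;\mu)=\sum_{k\ge1}\big[R_j(\tau^{k-1}x;\Phi^k(\mu))-R_j(\tau^{k-1}x;\eta)\big].\tag{3.6}$$
By (3.2), the $k$-th term is $O(\vartheta_0^k)$ in every $C^r$ norm. If $x$ and $x'$ agree on their first $m$ coordinates, the corresponding terms differ by $O(\vartheta_0^k\vartheta^{m-k})$ in every $C^r$ norm. Since $\vartheta_0<\vartheta$, it follows that $\psi_j\in\mathcal C$. Its degree is at most $j$. Shifting the index in (3.6) gives
$$\psi_j(\tau x;\Phi(\mu))+R_j(x;\Phi(\mu))=\psi_j(x;\mu)+\phi_j(x).$$
Together with (3.1) and (3.3), these identities prove (3.4).

It remains to compute the leading parts. We have
$$\partial_y\psi_0(p)=1-\frac{h(y)}{p(h)},\qquad \mathcal B(\psi_0)(p)=\frac{p(h^2)}{p(h)^2}-1 .$$
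Since $\eta(h^2)=\pi(h)$, this gives $\phi_1=\pi(h)-h(x_0)$. Put $u_k(\mu)=\mu(e_k)/\mu(h)$. For $p=\Phi^k(\mu)$,
$$\frac1{p(h)}=1-u_k(\mu),\qquad \frac{p(e_l)}{p(h)}=u_{k+l}(\mu).$$
Also $u_k(\eta)=0$ and $\partial_yu_k(\eta)=e_k(y)$. Applying (3.5) and (3.6) in turn, we obtain
$$\psi_1(\tau x;\mu)\equiv\sum_{k\ge1}h(x_k)\,u_k(\mu),$$
$$R_2(x;p)\equiv\sum_{l\ge1}h(x_l)\left[\frac{e_l(x_0)}{p(h)}-\frac{p(e_l)\,h(x_0)}{p(h)^2}\right],$$
$$\psi_2(\tau x;\mu)\equiv-\sum_{k,l\ge1}h(x_{k+l})\big[e_l(x_k)\,u_k+h(x_k)\,u_{k+l}\,(1-u_k)\big](\mu).$$
Evaluating $R_2$ at $\eta$ gives the series in (1.2). Applying $\partial_{x_0}$ to the last line at $\eta$ gives (1.3). ■

We iterate (3.4), using the positivity of $T_y$ and the estimate $\psi=\psi_0+O(z)$. Since $f=O(z)$, the result can be written as
$$T_{x_1}\cdots T_{x_n}\big(e^{\psi_0}\big)(\mu)=\frac1{\mu(h)}\exp\big\{S_nf(x)+O(z+nz^{J+1})\big\}.\tag{3.7}$$

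### 3.3. The law of the trunk

Consider an individual of type $y$ in a population with empirical measure $\mu$. Let $U_y(\mu)/N$ be the probability that it belongs to the trunk.

**LEMMA 3.3.** *For large $N$, we have $U_y(\mu)=\dfrac{h(y)}{\mu(h)}\,e^{O(z)}$, uniformly over such populations.*

**Proof:** Take $m=N^2$ and $J=2$. At time $m$, choose individual $i$ with probability $h(\xi_m^i)/(N\eta_m^N(h))$. By (2.1) and (3.7), it descends from the marked individual of type $x_0=y$ with probability
$$\frac{h(y)}{N\mu(h)}\sum_{x_1,\dots,x_m}\Big(\prod_{t=1}^mP(x_{t-1},x_t)\Big)\,e^{S_mf(x)+O(z)} .$$
By (G1), the sum equals $e^{m\Lambda(f)+O(z)}$ for every $y$. The $N$ probabilities add up to one, and so do the $N$ prefactors. Hence $m\Lambda(f)=O(z)$.

By Lemma 2.1, the ancestor of the chosen individual lies on the trunk, except on an event of probability $O(N^{-2})$. This proves the lemma. ■

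**Proof of Theorem 1.1:** The trunk individual at time $n$ determines the trunk up to time $n$. Summing (2.1) over the individuals of type $x_0$ at time $0$, we get
$$\mathbb T_N[x_{0:n}]=\Big(\prod_{t=1}^nQ(x_{t-1},x_t)\Big)\ \mathbb E\Big[\eta_0^N(x_0)\,\big(T_{x_1}\cdots T_{x_n}U_{x_n}\big)(\eta_0^N)\Big].$$
Lemma 3.3 and (3.7) turn this into
$$\mathbb T_N[x_{0:n}]=\pi_N(x_0)\Big(\prod_{t=1}^nP(x_{t-1},x_t)\Big)\exp\big\{S_nf(x)+O(z+nz^{J+1})\big\},$$
where $\pi_N(y)=\mathbb E[\eta_0^N(y)h(y)/\eta_0^N(h)]$ is a probability vector. The cases $n=0$ and $n=1$, together with stationarity, give $\pi_N-\pi_NP=O(z)$. Hence $\pi_N=\pi+O(z)$, which proves (1.1).

Finally we put $\phi_2$ in the stated form. It differs from the series in (1.2) by a function of $\mathcal H$ of degree at most one. Such a function can be written as $\sum_{k\geq0}a_k(x_k)$, with $a_k=O(\vartheta^k)$. It differs from $a(x_0)=\sum_ka_k(x_0)$ by the coboundary of $\beta=\sum_k\sum_{i<k}a_k(x_i)\in\mathcal H$. Removing this coboundary changes $z^2S_n\phi_2$ by $O(z^2)$, so (1.1) is preserved. All the series involved converge uniformly over $\mathcal K$ and have terms continuous in $\theta$. Thus $a$ is continuous in $\theta$. ■

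## 4. Detection and estimation thresholds

We fix $J=6$ and set $f_N^\theta=f_N=\sum_{j\le6}z^j\phi_j$. We split this function as $f_N=w_N+g_N$, where
$$w_N=z\phi_1+z^2\big(a(x_0)+e_1(x_0)h(x_1)\big),$$
$$g_N=z^2\chi+z^3\phi_3+O(z^4),\qquad \chi=\sum_{k\ge2}e_k(x_0)h(x_k).$$
Comparing (1.1) with (G1), and using that both measures have mass one, we obtain
$$\mathbb T_N[x_{0:n}]=\nu_{f_N}[x_{0:n}]\;e^{O(z+nz^7)}.\tag{4.1}$$

More generally, let $w(x_0,x_1)=O(z)$, let $\theta'$ range over a compact set of models, and suppose that the matrix $P(\theta')$ equals $K_w$. The limiting chain of $\theta'$ is then $\nu_w$. For $N'\ge N$, the same comparison gives
$$\mathbb T_{N'}^{\theta'}[x_{0:n}]=\nu_{w+f_{N'}^{\theta'}}[x_{0:n}]\;e^{O(z+nz^7)}.\tag{4.2}$$

### 4.1. Word statistics

Let $\hat\nu_n[A]$ be the frequency of a fixed word $A$ in $(X_0,\dots,X_n)$. For $g\in\mathcal H$ and small $\lambda$, properties (G1) and (G2) give
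$$\nu_f\big(e^{\lambda S_ng}\big)\le C\exp\big\{n\big(\lambda\nu_f(g)+C\lambda^2\big)\big\}.$$
Chernoff's bound and (4.1) then yield, for all $n$ at least the length of $A$ and all $0<s\le s_0$,
$$\mathbb T_N\big(|\hat\nu_n[A]-\nu_{f_N}[A]|>s\big)\le C\exp\big(-cns^2+Cnz^7\big).\tag{4.3}$$

Fix a letter $o$. For $k\ge2$, let $A_k(b,b')$ be the word of length $k+3$ with $b$ in position $1$, $b'$ in position $k+1$, and $o$ in all other positions from $0$ to $k+2$. Define the arrays
$$I_k(\nu)(b,b')=\log\frac{\nu[A_k(b,b')]\;\nu[A_k(o,o)]}{\nu[A_k(b,o)]\;\nu[A_k(o,b')]},$$
$$\mathcal I_k(\theta)(b,b')=\big(e_k(b)-e_k(o)\big)\big(h(b')-h(o)\big).$$
When $E=\{0,1\}$, define also
$$I_*(\nu)=\sum_{b_1,b_2,b_3\in\{0,1\}}(-1)^{b_1+b_2+b_3}\log\nu[0\,b_1b_2b_3\,0].$$

**PROPOSITION 4.1.** *Let $N\to\infty$. The following convergences hold in probability, uniformly over compact sets of models.*

*(i) If $n/N^4\to\infty$, then $N^2I_k(\hat\nu_n)\to\mathcal I_k(\theta)$ for each $k\ge2$.*

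*(ii) If $E=\{0,1\}$ and $n/N^6\to\infty$, then $N^3I_*(\hat\nu_n)\to2\rho^2\delta^3$.*

**Proof:** The probability of each fixed word under $\nu_{f_N}$ is bounded below. By (4.3), with $s=\varepsilon z^2$ in case (i) and $s=\varepsilon z^3$ in case (ii), it suffices to prove the limits with $\nu_{f_N}$ in place of $\hat\nu_n$.

By (G2) and analyticity, for every fixed word $A$ starting at position $0$,
$$\log\nu_{f_N}[A]=\log\nu_{w_N}[A]+\sum_{t\in\mathbb Z}\Big(\nu_{w_N}(g_N\circ\tau^t\mid A)-\nu_{w_N}(g_N)\Big)+O(z^4).\tag{4.4}$$
The series is a bounded linear functional of $g_N\in\mathcal H$.

The statistic $I_k$ is a mixed difference in the letters at positions $1$ and $k+1$. The statistic $I_*$ is minus the mixed difference in the letters at positions $1$, $2$ and $3$. Both annihilate the first term of (4.4), which is a sum of functions of two adjacent letters.

Since $\nu_{w_N}$ is Markov, the conditional law of the letters outside $A$ depends only on the two end letters of $A$. These are held fixed, so the mixed differences pass inside the conditional expectations.

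For $I_k$, the only term of $\sum_t\chi\circ\tau^t$ that survives is $e_k(x_1)h(x_{k+1})$. This gives $z^2\mathcal I_k(\theta)+O(z^3)$.

For $I_*$, all functions of degree at most two disappear. The only surviving term of $\sum_t\phi_3\circ\tau^t$ is
$$-\big[e_1(x_1)e_1(x_2)+e_2(x_1)h(x_2)\big]h(x_3).$$
Its mixed difference is $-2\rho^2\delta^3$. Hence $I_*(\nu_{f_N})=2\rho^2\delta^3z^3+O(z^4)$. ■

### 4.2. Distance to the Markov chains

**Proof of Theorem 1.2:** We first show that
$$\sigma^2=\min_u\ v(\chi-u),\tag{4.5}$$
where $u$ ranges over the functions of $(x_0,x_1)$.

Let $\mathbb E_s$ denote conditional expectation given $(Y_t)_{t\le s}$. Decomposing into orthogonal martingale differences, as in [10], gives
$$v(g)=\mathbb E[D_g^2],\qquad D_g=\sum_{t\in\mathbb Z}(\mathbb E_0-\mathbb E_{-1})\,g(Y_t,Y_{t+1},\dots).$$
Consider the contribution of $e_k(Y_t)h(Y_{t+k})$ to $D_\chi$. It vanishes if $t+k<0$, and it is a function of $(Y_{-1},Y_0)$ if $t\ge-1$. The remaining terms have $t=-i$ and $k=i+j$, with $i\ge2$ and $j\ge0$, and their sum is $D$. As $u$ varies, $D_u$ runs over all functions of $(Y_{-1},Y_0)$ that are centered given $Y_{-1}$. The function $\mathbb E[D_\chi\mid Y_{-1},Y_0]$ is one of them. This proves (4.5).

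If $e_2=0$, then $e_k=0$ for all $k\ge2$, so $\sigma=0$. Conversely, suppose that $\sigma=0$. The variable $D$ is a continuous function of a sequence whose law has full support, so it depends only on $(Y_{-1},Y_0)$. Changing $Y_{-i}$ from $b$ to $b'$ shows that the function
$$F_i=\sum_{j\ge0}\big(e_{i+j}(b)-e_{i+j}(b')\big)P^jh$$
is constant for every $i\ge2$. Hence $F_2-PF_3=(e_2(b)-e_2(b'))\,h$ is constant for all $b,b'$. So either $e_2$ or $h$ is constant, and in both cases $e_2=0$. If $M$ is invertible, $e_2=Q^2(h-1)$ vanishes only when $h=1$, that is, when $G$ is constant.

Now let $n/N^4\to t\in(0,\infty)$. By (4.1) we may replace $\mathbb T_N$ by $\nu_{f_N}$. Let $u$ attain the minimum in (4.5). Lemma 2.3, applied to $f_N$ and to $w_N+z^2u$, gives the upper bound in (1.4).

For the lower bound, take any sequence of stationary Markov laws, with matrices $K_N$. Let $n_{bb'}$ be the number of transitions from $b$ to $b'$, and put $n_b=\sum_{b'}n_{bb'}$. Under the Markov law, $n_{bb'}-K_N(b,b')n_b$ is a martingale sum with second moment at most $n$. Under $\mathbb T_N$, estimate (4.3) and the bound $\|g_N\|=O(n^{-1/2})$ give
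$$n_{bb'}-K_N(b,b')\,n_b=n\,\nu_{w_N}[b]\,(K_{w_N}-K_N)(b,b')+O_{\mathbb P}(\sqrt n).$$
Along a subsequence on which $\sqrt n\,|K_N-K_{w_N}|\to\infty$, the distance therefore tends to one.

Along a subsequence on which this quantity is bounded, we may assume that $u_N=\sqrt n\,\log(K_N/K_{w_N})$ converges to some $u$. By (G3), the Markov law is $\nu_{w_N+u_N/\sqrt n}$. By Lemma 2.3, the distance tends to
$$\operatorname{erf}\Big(\sqrt{v(\sqrt t\,\chi-u)/8}\Big)\ \ge\ \operatorname{erf}\big(\sigma\sqrt{t/8}\big).$$
This proves (1.4) for $t\in(0,\infty)$. The cases $t=0$ and $t=\infty$ follow from the monotonicity of $\|\cdot\|_n$ in $n$. ■

### 4.3. Recovery of the model

**Proof of Theorem 1.3:** (i) Let $h'$ be the Perron vector of the model with matrix $P$ and potential proportional to $G'$. Put $w=h'(x_0)/N'-h(x_0)/N$. Let $\theta'$ be the model with matrix $K_w=P+O(z)$ and potential proportional to $G'$, and let $M'_N$ be its mutation matrix.

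The Perron vector of $\theta'$ is $h'+O(z)$. By (1.2), the functions $w+f_{N'}^{\theta'}$ and $f_N^\theta$ therefore differ by a constant plus $O(z^2)$ in $\mathcal H$. If $nz^4\to0$, the conclusion follows from (4.1), (4.2), (G3) and Lemma 2.3.

(ii) Regularity is an open condition, because simple eigenvalues and their eigenprojections vary continuously.

For density, take $P$ with distinct nonzero eigenvalues, and a nonconstant eigenvector $\bar v$. The component of $1/h$ along $\bar v$ is nonzero for an open dense set of positive functions $h$. The condition $h\bar v\in\operatorname{span}(1,\bar v)$ defines a proper subspace of functions $h$. Otherwise this span would contain the indicator of every point of the support of $\bar v$. That support has at least two points, since $\pi(\bar v)=0$. Two such indicators and the constant $1$ are independent when $|E|\ge3$, a contradiction.

Next set $\mathcal I=(\mathcal I_2,\dots,\mathcal I_{|E|})$. For a regular model $e_2$ and $h$ are nonconstant, so $\mathcal I(\theta)\ne0$. We claim that, for a regular $\theta$ and any $\kappa>0$,
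$$P(\theta')=P(\theta),\quad \kappa\,\mathcal I(\theta')=\mathcal I(\theta)\qquad\Longrightarrow\qquad\theta'=\theta,\quad\kappa=1.\tag{4.6}$$

Write $[g]$ for the class of a function $g$ modulo constants. The rank one arrays $\kappa\,\mathcal I_2(\theta')$ and $\mathcal I_2(\theta)$ coincide and are nonzero. So $h'=\alpha+\beta h$ with $\beta\ne0$, and then $\kappa\beta\,[e'_k]=[e_k]$ for $2\le k\le|E|$. We have
$$e_k=h\big(1-P^k(1/h)\big)=-\sum_i\rho_i^k\,hv_i ,$$
and likewise for $e_k'$. The $|E|-1$ numbers $\rho_i$ are distinct and nonzero. Inverting a Vandermonde matrix gives $\kappa\beta\,[h'v'_i]=[hv_i]$ for every $i$.

Choose $i$ as in the definition of regularity. The eigenspace has dimension one, so $v'_i=\gamma v_i$ for some $\gamma$, and
$$\kappa\beta\gamma\big(\alpha[v_i]+\beta[hv_i]\big)=[hv_i].$$
Independence forces $\alpha=0$. The normalization $\pi(1/h')=1$ then gives $h'=h$, and hence $\kappa=1$. This proves (4.6).

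Let $\hat P_n$ be the empirical transition matrix, and let $\hat{\mathcal I}=(I_k(\hat\nu_n))_{2\le k\le|E|}$. Choose $(\hat\theta,\hat z)\in\mathcal K\times[0,\infty)$ to minimize
$$|P(\hat\theta)-\hat P_n|+\frac{|\hat z^2\,\mathcal I(\hat\theta)-\hat{\mathcal I}|}{|\hat{\mathcal I}|},$$
and set $\hat N=1/\hat z$. When these quantities are undefined, the choice is arbitrary.

By (4.3) and Proposition 4.1, the criterion evaluated at $(\theta,z)$ tends to zero in probability, uniformly over $\mathcal K$. The same then holds at the minimizer. Since $|\mathcal I|$ is bounded above and below on $\mathcal K$, the ratio $\hat z/z$ stays in a compact subset of $(0,\infty)$ with probability tending to one. Compactness and (4.6) give $\hat\theta\to\theta$ and $\hat z/z\to1$, uniformly over $\mathcal K$. ■

### 4.4. The direction of selection with two types

**Proof of Theorem 1.4:** When all eight words occur, inequality (1.5) says that $I_*(\hat\nu_n)>0$. Part (ii) therefore follows from Proposition 4.1.

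For part (i), substitute $h(y)=h(0)+\delta y$ and $e_k=\rho^k(h-1)$ in (1.2). Each coordinate $x_k$ differs from $x_0$ by a coboundary. Modulo constants and coboundaries, we find
$$f_N^\theta=-z\,\delta\,x_0+z^2\Big(b(\theta)\,x_0+\delta^2\sum_{k\ge1}\rho^k\,x_0x_k\Big)+O(z^3),\tag{4.7}$$
where $b$ is a continuous real function of $\theta$. The pair interaction in (4.7) is even in $\delta$.

For real $s$, put $w_s=(-2\delta z+sz^2)\,x_0$, and let $\theta(s)$ be the model with parameters $(K_{w_s},-\delta)$. Let $B$ bound $|b|$ near $\theta$ and near $(P,-\delta)$. For large $N$, the continuous function
$$s\longmapsto s+b(\theta(s))-b(\theta)$$
changes sign on $[-2B-1,2B+1]$. Let $s_N$ be one of its zeros, and set $\theta_N=\theta(s_N)$.

The matrix of $\theta_N$ is $P+O(z)$, so its parameter $\rho_N$ equals $\rho+O(z)$. Since $|\rho|,|\rho_N|\le\vartheta_0<\vartheta$, the series $\sum_k(\rho_N^k-\rho^k)\,x_0x_k$ is $O(z)$ in $\mathcal H$. Applying (4.7) to both models, we obtain
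$$w_{s_N}+f_N^{\theta_N}=f_N^\theta+O(z^3)$$
in $\mathcal H$, modulo constants and coboundaries. If $nz^6\to0$, then (4.1), (4.2), (G3) and Lemma 2.3 show that $\|\mathbb T_N^\theta-\mathbb T_N^{\theta_N}\|_n\to0$. ■
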